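# Identifiability of biased working models: exact limits for variable selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bias correction after variable selection often presupposes that the selected model coincides with a non-random one. We study the best worst-case probability of this event over all selectors. The non-random model need only contain the significant predictors and have at most $n$ elements. The setting is Gaussian linear regression with known variance, $p=\exp(n^c)$ and an incoherent fixed design. In units of $\sigma\sqrt{\log p/n}$, significant coefficients have size at least $a>\sqrt2$, the others have $\ell_1$ norm at most $r$, and at least $r/a$ significant coefficients are allowed. For fixed $r$, the best probability tends to $1/(1+\lfloor r/a\rfloor)$. If the model may depend on a seed drawn before the data, the least failure probability is asymptotic to $\sqrt{8\kappa r/(\pi\log p)}$ for $1\ll r\ll\log p$, and the best success probability is $\exp\{-(\kappa+o(1))r/\log p\}$ for $r\gg\log p$. Here $\kappa=9\pi^2/\{32(a^{3/2}-2^{3/4})^2\}$.

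## 1. Introduction

Consider the regression model
$$\mathbf Y=\mathbf X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),\tag{1.1}$$
with $p=\lfloor\exp(n^c)\rfloor$ predictors, $0<c<1$. When $\beta$ is not exactly sparse, the working model left by variable selection is generally biased. Lin, Zhu and Gai (2014) address this bias with quasi-instrumental variables. Their root-$n$ theory treats the set of kept predictors as non-random. This rests on their identifiability condition C0, that the selected set equals a fixed set $I$ with probability tending to one.

Their Proposition 2.1 gives C0 for the thresholded Dantzig selector under a restricted eigenvalue type condition, provided that
$$\min_{j\in I}|\beta_j|\ge c_3n^{(c-1)/2},\qquad \|\beta_{\bar I}\|_1\le c_2n^{(c-1)/2}.\tag{1.2}$$
Their constants force $c_2<c_3/6$. All the removed coefficients together must therefore weigh less than one kept coefficient. We ask how far this restriction can be relaxed, and what the best selector can do beyond that point.

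Leeb and Pötscher (2005) explain why selection consistency is not uniform. The preprint *Reproducibility in feature selection* (2026) derives limits from the selection probabilities of individual features near a tie. The closest work on the probability of an entire output is in learning theory. There it is called global stability (Bun, Livni and Moran 2020) or, with a shared seed, replicability (Ghazi, Kumar and Manurangsi 2021; Impagliazzo et al. 2022).

Dixon et al. (2023) and Chase, Moran and Yehudayoff (2023) found topological obstructions to stability. For example, estimating $d$ coin biases requires a list of $d+1$ possible answers. Chen et al. (2026) determine the sample cost of each list size up to logarithmic factors. Hopkins et al. (2024) relate replicable mean estimation to tilings of small surface area, such as those of Kindler et al. (2008), and determine its cost up to logarithmic factors. These results concern estimation with a two-sided accuracy requirement. They do not give the leading constant of the optimal probability at a given sample size.

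Our results hold under Conditions C1 and C2 below, the second of which is an incoherence condition. Three points summarize them.

- First, if $c_3>\sqrt2\sigma$, the best probability of selecting a non-random model that contains the significant predictors tends to $1/(1+\lfloor c_2/c_3\rfloor)$. The exact boundary in (1.2) is thus $c_2<c_3$. The upper bound holds for every design and permits any false inclusions, up to model size $n$.
- Second, a seed drawn in advance restores identifiability exactly when the bound on $\|\beta_{\bar I}\|_1$ is $o(n^{(3c-1)/2})$. When $c_2\to\infty$ within this range, we find the least failure probability with its constant. The lower bound reduces selection to the Gaussian multi-bubble theorem of Milman and Neeman (2022).
- Third, above that scale we find the exact exponential rate at which identifiability is lost. A logarithmic factor higher, the rate is the same with or without a seed.

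Section 2 treats ordinary selectors and Section 3 treats selectors with a seed. Section 4 constructs the optimal procedures. Proofs are in the Supplement.

## 2. Identifiability without a seed

### 2.1 Setting and conditions

The design is fixed, $\sigma$ is known, and $G=\mathbf X^\top\mathbf X/n$ has unit diagonal. Put
$$L=\log p,\qquad \tau=L^{-1/2},\qquad b=\frac{\beta}{\sigma\sqrt{L/n}},\qquad \mu=\max_{j\ne l}|G_{jl}|.$$
The significant set is $I=I(b)=\{j:|b_j|\ge a\}$, and the parameter space is
$$\mathcal B=\{b:\ |I|\le q,\ \|b_{\bar I}\|_1\le r,\ \|b\|_\infty\le p\}.$$
Thus (1.2) corresponds to $a=c_3/\sigma$ and $r=c_2/\sigma$. The bound on $\|b\|_\infty$ is needed only in Section A.7. Both $q$ and $r$ may depend on $n$. We assume:

- **C1.** $a>\sqrt2$ is fixed and $q\ge\max(1,r/a)$.
- **C2.** $\mu q\to0$.

Any $n+1$ columns are dependent, so $\mu\ge1/n$ and $q=o(n)$. Hence $\mathcal B$ contains the ball $\{\|b\|_1\le r\}$ for large $n$. All our impossibility results use only this ball.

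By Hoeffding's inequality there are $\pm1$ designs with $\mu\le2\sqrt{L/n}$. For them C2 holds whenever $q=o(n^{(1-c)/2})$. In particular, every regime below is non-empty when $c<1/3$.

### 2.2 Model identifiability

Call a model $S\subset\{1,\dots,p\}$ *admissible* for $b$ if $I(b)\subset S$ and $|S|\le n$. For a possibly randomized selector $\hat I$, define
$$f_b(\hat I)=\max_{S\text{ admissible for }b}P_b(\hat I=S),\qquad \Pi_n=\sup_{\hat I}\inf_{b\in\mathcal B}f_b(\hat I).$$
If C0 is to hold along every sequence in $\mathcal B$, then $\Pi_n\to1$ is necessary.

**Theorem 2.1.** *Let the design be arbitrary, $p>n$, $a>0$, and let $k\ge1$ be an integer. For every selector there is a $k$-sparse $b$ with $\|b\|_1\le ka$ and $f_b(\hat I)\le1/(k+1)$.*

**Theorem 2.2.** *Assume C1 and C2. If $r$ is fixed, or if $r\to\infty$ with $r=o(\sqrt L)$, then*
$$\Pi_n=\frac{1+o(1)}{1+\lfloor r/a\rfloor}.$$

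**Remark 2.1.** For fixed $r<a$, the selector in the proof recovers $I(b)$ itself. At $r=a$ the limit falls to $1/2$. Keeping extra predictors, as screening methods do, cannot prevent this fall.

## 3. Identifiability with a seed

Now draw a seed $\omega$ independently of the data and use a selector $\hat I_\omega$. The target model may depend on $b$ and $\omega$, but not on the noise. Conditionally on $\omega$ it is still a non-random working model. Define
$$\Pi_n^*=\sup\ \inf_{b\in\mathcal B}E_\omega f_b(\hat I_\omega)\ \ge\ \Pi_n,$$
where the supremum is over all seed distributions and measurable families of selectors. Let
$$\kappa=\frac{9\pi^2}{32\,(a^{3/2}-2^{3/4})^2},\qquad\text{so that}\qquad\int_{\sqrt2}^a\sqrt{2\kappa t}\,dt=\frac\pi2.\tag{3.1}$$

**Theorem 3.1.** *Assume C1 and C2. Then $\Pi_n^*\to1$ if and only if $r=o(L)$. If $r\to\infty$ and $r=o(L)$, then*
$$1-\Pi_n^*=(1+o(1))\sqrt{\frac{8\kappa}{\pi}\,\frac rL}.$$

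**Theorem 3.2.** *Assume C1 and C2. If $r/L\to\infty$, then*
$$\log\Pi_n^*=-(\kappa+o(1))\,\frac rL.$$
*If $r/(L\log n)\to\infty$, the same formula holds for $\log\Pi_n$.*

**Remark 3.1.**

1. The lower limit in (3.1) is the level below which a coefficient cannot be located among $p$ candidates. The factor $\sqrt t$ appears because a coefficient of size $t$ uses $t$ units of the $\ell_1$ budget.
2. We do not determine the limit of $\Pi_n^*$ when $r\asymp L$, or the exact asymptotics of $\Pi_n$ for $r$ between $\sqrt L$ and $L\log n$.

## 4. Construction of the selectors

Let $z=\mathbf X^\top\mathbf Y/(\sigma\sqrt{nL})=Gb+\tau\xi$, where $\xi\sim N(0,G)$. Both methods start from a one-step corrected Lasso (compare Zhang and Zhang 2014):
$$\hat b\in\arg\min_u\{\tfrac12u^\top Gu-z^\top u+(a+2)\|u\|_1\},\qquad y=\hat b+z-G\hat b.$$

### 4.1 Method 1

Choose $a_0$ and $\eta>0$ with $\sqrt2+2\eta<a_0<a-2\eta$. Split $[a_0+\eta,a-\eta)$ into $K$ equal half-open intervals with midpoints $t_1,\dots,t_K$. Draw $l$ uniformly and select $\{j:|y_j|\ge t_l\}$. With suitable $a_0$, $\eta$ and $K$, this attains the limit in Theorem 2.2.

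### 4.2 Method 2

Fix $\kappa'>\kappa$. By (3.1) there are $\eta>0$ and a smooth even function $\varphi:\mathbb R\to[0,\pi/2]$ such that
$$\varphi(t)=0\ \ (|t|\le\sqrt2+2\eta),\qquad\varphi(t)=\frac\pi2\ \ (|t|\ge a-\eta),\qquad\varphi'(t)^2\le2\kappa'|t|.$$
Let $\nu_y$ be the law of the random model that includes each $j$ independently with probability $\sin^2\varphi(y_j)$. The seed consists of independent standard exponential variables $\omega_S$, one for each model. Select
$$\hat I_\omega=\mathsf S(\nu_y),\qquad\text{where}\quad\mathsf S(\nu)=\arg\min_S\omega_S/\nu(S).$$

This is correlated sampling by exponential clocks; see Angel and Spinka (2019). Its use with a squared sine profile comes from Kindler et al. (2008). As $\kappa'\downarrow\kappa$, it attains both formulas for $\Pi_n^*$. With probability tending to one, at most $2^{r/\eta}$ models have positive weight. This number is $p^{o(1)}$ when $r=o(L)$.

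## Supplement: proofs

Constants may depend on fixed auxiliary parameters such as $\eta$ and $\kappa'$. These parameters are sent to their limits after $n\to\infty$. Unmarked norms are Euclidean, and $N$ denotes a standard Gaussian vector.

### A.1 Proof of Theorem 2.1

Lebesgue's covering theorem (see Hurewicz and Wallman 1941) states that if a finite open cover of $[0,1]^k$ has multiplicity at most $k$, then one of its sets meets two opposite faces.

Let $\gamma:[0,1]\to\mathbb R^p$ run from $0$ to $ae_j$ and back along the axis, for $j=1,\dots,p$ in turn. Put $b(t)=\sum_{i\le k}\gamma(t_i)$. This vector is non-negative and $k$-sparse, and $\|b(t)\|_1\le ka$.

If the theorem fails, the sets
$$O_S=\{t:\ b_j(t)<a\text{ for all }j\notin S,\ \ P_{b(t)}(\hat I=S)>1/(k+1)\},\qquad|S|\le n,$$
cover the cube. They are open, and no point lies in more than $k$ of them. Apply Lebesgue's theorem to a finite subcover by their connected components. Some connected subset of some $O_S$ then projects onto all of $[0,1]$ in one coordinate. For each $j$, it contains a point with $b_j(t)\ge a$. Hence $|S|=p>n$, a contradiction. ∎

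### A.2 Proof of Theorem 2.2

Let $T=\{j\notin I:|b_j|\ge\eta\}$. Then $|T|\le r/\eta$, and $|I\cup T|\le n$ for large $n$. The event
$$\mathcal E=\Big\{\|\xi\|_\infty\le\sqrt{2L},\ \max_{j\in I\cup T}|\xi_j|\le2\sqrt{\log n}\Big\}$$
has probability $1-O(\tau)$, by Mills' inequality and a union bound.

**Lemma A1.** *Uniformly over $\mathcal B$, there is a non-random $x=x(b)$ with $\|x-b\|_\infty=o(1)$ such that, on $\mathcal E$,*
$$\|y-x-\tau\xi\|_\infty\le\zeta:=2\mu\sqrt q\,\tau\|\xi_I\|.$$

*Proof.* Let $\Psi(v)$ minimize the Lasso criterion, with $v$ in place of $z$, over vectors supported on $I$. For large $n$ the least eigenvalue of $G_{II}$ is at least $1/2$, so $\Psi$ is a 2-Lipschitz function of $v_I$.

Take $v=Gb$, or $v=z$ on $\mathcal E$. The optimality conditions give
$$\|G_{II}(\Psi(v)-b)_I\|_\infty\le a+2+\mu r+\sqrt2.$$
Diagonal dominance then gives $\|\Psi(v)-b\|_1=O(q)$. Therefore, for $j\notin I$,
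$$|z_j-(G\Psi(z))_j|\le a+\sqrt2+O(\mu q)<a+2.$$
So $\Psi(z)$ is the unique Lasso solution. Put $b^\circ=\Psi(Gb)$ and $x=b+(G-I_p)(b-b^\circ)$. Then $\|x-b\|_\infty=O(\mu q)$ and $y-x-\tau\xi=-(G-I_p)(\hat b-b^\circ)$. The Lipschitz bound finishes the proof. ∎

By C2, $E\zeta^4=o(\tau^4)$, and $\zeta=o(1)$ on $\mathcal E$. Hence, on $\mathcal E$,
$$\max_{j\in I\cup T}|y_j-b_j|=o(1),\qquad\max_{j\notin I\cup T}|y_j|<\sqrt2+2\eta.\tag{A.1}$$

The upper bound in Theorem 2.2 follows from Theorem 2.1. For the lower bound, use Method 1 with $K>k_0:=\lfloor r/a_0\rfloor$. At most $k_0$ of the numbers $|x_j|$ lie in $[a_0+\eta,a-\eta)$. So at least $K-k_0$ intervals contain none of them.

For such an empty interval, $S_l=\{j:|x_j|\ge t_l\}$ is admissible. By (A.1) and Chebyshev's inequality,
$$P\big(\mathcal E,\ \{j:|y_j|\ge t_l\}\ne S_l\big)\le\sum_{j\in T}\frac{2\tau^2}{(|x_j|-t_l)^2}.$$
The sum of these bounds over the empty intervals is $O(r\tau^2K^2)$. Consequently
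$$\Pi_n\ge\frac1K\Big\{1-O(\tau)-O\Big(\frac{r\tau^2K^2}{K-k_0}\Big)\Big\}.$$
For fixed $r$, take $a_0$ so close to $a$ that $k_0=\lfloor r/a\rfloor$, and let $K=k_0+1$. For $r\to\infty$, take $K=\lceil(1+\eta)r/a_0\rceil$. The last error term is then $O(r^2/L)=o(1)$. Finally let $a_0\uparrow a$ and $\eta\downarrow0$. ∎

### A.3 Performance of Method 2

The model $\mathsf S(\nu_x)$ lies between $I$ and $I\cup T$ and depends only on $b$ and $\omega$. It is therefore enough to bound $P\{\mathsf S(\nu_x)=\mathsf S(\nu_y)\}$ from below.

For two laws $\nu,\nu'$, put $d_S=\sum_{S'}\max\{\nu(S)\nu'(S'),\nu(S')\nu'(S)\}$. Conditioning on $\omega_S$ gives
$$P_\omega\{\mathsf S(\nu)=\mathsf S(\nu')=S\}=\nu(S)\nu'(S)/d_S,$$
with $0/0=0$. Since $\nu(S)\le d_S\le\nu(S)+\nu'(S)$,
$$P_\omega\{\mathsf S(\nu)\ne\mathsf S(\nu')\}\le\sum_S\{d_S-\nu'(S)\}=\tfrac12\|\nu\otimes\nu'-\nu'\otimes\nu\|_1,\tag{A.2}$$
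$$P_\omega\{\mathsf S(\nu)=\mathsf S(\nu')\}\ge\tfrac12\sum_S\min\{\nu(S),\nu'(S)\}.\tag{A.3}$$

On $\mathcal E$, the differences $\Delta_j=\varphi(y_j)-\varphi(x_j)$ vanish outside $T$. Put $g_j=\tau\varphi'(b_j)\xi_j$ for $j\in T$. Lemma A1 and (A.1) yield
$$E\|g\|^2\le2\kappa'r\tau^2,\qquad E(\|\Delta-g\|^21_{\mathcal E})=o(r\tau^2).\tag{A.4}$$

*The case $r=o(L)$.* Let $\psi=\sqrt{\nu_x}=\bigotimes_j(\cos\varphi(x_j),\sin\varphi(x_j))$. Its derivatives $\psi_j$ with respect to the angles are orthonormal and orthogonal to $\psi$. At any angles, its second derivative in direction $\Delta$ has norm at most $\sqrt3\|\Delta\|^2$. With $\chi=\sum_jg_j\psi_j$, it follows that on $\mathcal E$
$$\|\nu_y-\nu_x-2\psi\chi\|_1\le2\|\Delta-g\|+C\|\Delta\|^2.$$
By (A.2) and (A.4), the failure probability is at most
$$\sum_{S,S'}\psi(S)\psi(S')\,E|\psi(S)\chi(S')-\chi(S)\psi(S')|+o(\tau\sqrt r)+O(\tau).$$
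Each variable inside the absolute value is a centred Gaussian. By Cauchy–Schwarz, the sum is at most
$$\sqrt{\tfrac2\pi E\|\psi\otimes\chi-\chi\otimes\psi\|^2}=\sqrt{\tfrac4\pi E\|g\|^2}\le\sqrt{8\kappa'r/(\pi L)}.$$
This proves that $\Pi_n^*\to1$ and gives the upper bound on $1-\Pi_n^*$ in Theorem 3.1.

*The case $r/L\to\infty$.* Work on $\mathcal E$. Let $M$ be the product law proportional to $\sqrt{\nu_x\nu_y}$. On its support write $\frac12\log(\nu_x/\nu_y)=\sum_j\ell_j$. Jensen's inequality gives
$$\sum_S\min(\nu_x,\nu_y)=\prod_j\cos\Delta_j\cdot E_Me^{-|\sum\ell_j|}\ge\prod_j\cos\Delta_j\cdot e^{-E_M|\sum\ell_j|}.$$
For $s\ge t>0$,
$$st\log^2(s/t)\le(s-t)^2,\qquad0\le s^2-t^2-2st\log(s/t)\le(s-t)^3/s.$$
The first inequality compares the geometric and logarithmic means. The second follows by expanding in powers of $1-t/s$.

Apply them to the values of $\sin\varphi$, and of $\cos\varphi$, at $x_j$ and $y_j$. These two functions are non-negative with bounded second derivatives, so their square roots are Lipschitz. Since $(s-t)^2/s\le4(\sqrt s-\sqrt t)^2$, we obtain
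$$E_M\ell_j^2\le C\Delta_j^2,\qquad|E_M\ell_j|\le C|y_j-x_j|^3.$$
The $\ell_j$ are independent under $M$. Therefore
$$\log\sum_S\min(\nu_x,\nu_y)\ge-\tfrac12\|\Delta\|^2-C\|\Delta\|-C\sum_{j\in T}|y_j-x_j|^3.$$
The last sum has conditional mean $O(r\tau^3)$ given $\mathcal E$. Now (A.3), (A.4) and Jensen's inequality give $\log\Pi_n^*\ge-(\kappa'+o(1))r/L$.

### A.4 A least favourable prior

From here on $r\to\infty$. Fix a small $\eta>0$, and put $a_1=\sqrt2-\eta$ and $d=\int_{a_1}^a\sqrt t\,dt$. Choose a smooth positive density $w$ on $\mathbb R$, with $\log w$ affine in both tails, such that for some $\gamma>0$
$$w(t)=\gamma t^{-1/2}\ \text{ on }[a_1,a],\qquad\int|t|w(t)\,dt\le(1+\eta)\gamma d.$$
Set
$$\vartheta=\frac{\pi/2-2\eta}d,\qquad V(t)=\vartheta^2t\,1_{[a_1,a]}(t),\qquad\lambda=\int Vw,\qquad m=\Big\lfloor\frac r{(1+3\eta)\gamma d}\Big\rfloor.$$
Since $\lambda=\vartheta^2\gamma d$,
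$$m\lambda\sim2\kappa_\eta r,\qquad\text{where }\kappa_\eta\to\kappa\text{ as }\eta\downarrow0.\tag{A.5}$$

Take $m$ disjoint blocks of $\lfloor p/m\rfloor$ indices, and draw $J_i$ uniformly from block $i$. Independently draw $u\sim w^{\otimes m}$, and let $b=\sum_iu_ie_{J_i}$. With $r'=r(1+2\eta)/(1+3\eta)$, the law of large numbers gives $P(\|u\|_1\le r')\to1$.

Given $J$, we have $\mathbf Y/\sigma\sim N(Au,I_n)$ with $\|A\|_{\rm op}^2\le L(1+m\mu)=:\tau_1^{-2}$. Note that $\tau_1\sim\tau$. The data can be simulated from
$$v=u+\tau_1N$$
by adding $N(0,I_n-\tau_1^2AA^\top)$ noise to $Av$. So, given $J$, any selector is a randomized function of $v$.

We may assume that $|\hat I|\le n$ always. Let $W(S,u)=\#\{i:J_i\in S,\ |u_i|<a_1\}$.

**Lemma A2.** *There is $\delta_0>0$ such that, for large $n$, every such selector satisfies $P\{W(\hat I,u)\ge t\}\le p^{-\delta_0t}$ for all integers $1\le t\le m$.*

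*Proof.* Condition on $u$. Fix $t$ indices with $|u_i|<a_1$, and condition on the locations of the other indices. Suppose that these $t$ coefficients are replaced by zero. Their locations are then independent of the data, so they all belong to $\hat I$ with probability at most $(n/\lfloor p/m\rfloor)^t$.

Restoring them shifts the mean of $\mathbf Y/\sigma$ by a vector of squared length at most $(1+m\mu)ta_1^2L$. Hölder's inequality with exponent $\alpha\in(1,2/a_1^2)$ bounds the true probability by
$$\exp\{-(\alpha-1)(1/\alpha-a_1^2/2-o(1))tL\}.$$
There are at most $m^t=p^{o(t)}$ choices of the indices. ∎

We next construct two test functions. They play the part of the Dirichlet eigenfunction in Alon and Klartag (2009). Let $\mathcal Lh=(wh')'/w$. On $[a_1,a]$, put
$$\phi(t)=\eta+\vartheta\int_{a_1}^t\sqrt s\,ds,\qquad h_0=\cos\phi,\qquad h_1=\sin\phi.$$
Since $w\phi'$ is constant, both functions solve $\mathcal Lh=-Vh$ there.

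Extend them to smooth positive functions on $\mathbb R$ that are constant in the tails. At $a_1$, the function $wh_0'$ is negative with negative derivative, so it can be kept non-increasing on $(-\infty,a_1]$. In the same way keep $wh_1'$ non-increasing on $[a,\infty)$. Make $h_1$ constant on $(-\infty,0]$. Then $\mathcal Lh_0\le-Vh_0$ for $t\le a$, and $\mathcal Lh_1\le-Vh_1$ for $|t|\ge a_1$.

For a model $S$, let $s_i=1\{J_i\in S\}$ and $H_S(u)=\prod_ih_{s_i}(u_i)$. If $S$ is admissible for $b$, then $s_i=0$ implies $u_i<a$. Hence
$$\sum_i\frac{\mathcal Lh_{s_i}}{h_{s_i}}(u_i)\le-\sum_iV(u_i)+C\,W(S,u).\tag{A.6}$$

Finally, consider one coordinate $u\sim w$, observed as $v=u+sN$ with $s\to0$. Let $f$ be smooth and constant in the tails. The first three derivatives of $w$ at $v+t$ are bounded by $Ce^{C|t|}w(v)$. Taylor expansion in Bayes' formula therefore gives, uniformly in $v$,
$$E(f\mid v)=f(v)+s^2(f''/2+f'w'/w)(v)+O(s^3).$$
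For $h\in\{h_0,h_1\}$ it follows that, uniformly in $u$,
$$E\{E(h\mid v)\mid u\}=h(u)+s^2\mathcal Lh(u)+O(s^3),\tag{A.7}$$
$$E\{\log E(h^2\mid v)\mid u\}=\log h^2(u)+2s^2\frac{\mathcal Lh}h(u)+O(s^3).\tag{A.8}$$
The conditional variance of the logarithm in (A.8) is $O(s^2)$.

### A.5 The converse in Theorem 3.2

Fix the seed. For $\|u\|_1\le r$, let $S(u)$ be the first model attaining $f_b(\hat I)$; it also depends on $J$. Put $t=\lceil\tau m\rceil$ and define the disjoint sets
$$A_S=\{u:\|u\|_1\le r,\ S(u)=S,\ W(S,u)<t\}.$$
By Lemma A2,
$$P\{\|u\|_1\le r,\ \hat I=S(u)\}\le e^{-\delta_0m/\tau}+P(u\in A_{\hat I}).$$

Condition on $J$, and let $u'$ be a second draw from the posterior given $v$. The pair $(u,u')$ is exchangeable. Using Cauchy–Schwarz, and then $1\le(\rho+\rho^{-1})/2$ with $\rho=H_S(u')/H_S(u)$, we get
$$P(u\in A_{\hat I})^2\le\sum_SP(u,u'\in A_S)\le\sum_SE\Big\{1_{A_S}(u)\frac{H_S(u')}{H_S(u)}\Big\}.$$
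Given $u$, the coordinates of $u'$ are independent. By (A.6) and (A.7), the last sum is at most
$$e^{Cm\tau^3}E\exp\Big\{-\tau_1^2\sum_iV(u_i)\Big\}=\exp\{-m\lambda\tau_1^2+O(m\tau^3)\}.$$
Average over $J$ and the seed, use (A.5), and let $\eta\downarrow0$. Whenever $r\to\infty$, this gives
$$\Pi_n^*\le(1+o(1))\exp\{-(\kappa-o(1))r/L\}.$$
With Section A.3, this proves the first formula in Theorem 3.2. It also shows that $\Pi_n^*\to1$ requires $r=o(L)$.

### A.6 The converse in Theorem 3.1

For a finite partition $\Omega$ of $\mathbb R^m$, let $\operatorname{Per}(\Omega)$ be half the sum of the perimeters of its cells. Unless another measure is named, perimeter is weighted by $w^{\otimes m}$. We show that a partition labelled by suitable models has large perimeter. We then show that a stable selector yields such a partition with small perimeter.

We use the theorem of Milman and Neeman (2022, Theorem 1.1). Among partitions of standard Gaussian space into $Q\ge2$ cells of prescribed positive masses, in dimension at least $Q-1$, the Voronoi cells of $Q$ equidistant points minimize the Gaussian perimeter. Adding unused coordinates shows that the resulting lower bound holds in every dimension.

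The minimizer can be written as the cells $\{\Gamma_i+c_i\text{ is largest}\}$, with $\Gamma\sim N(0,I_Q)$ and suitable constants $c_i$. By the divergence theorem its perimeter is $E\Gamma_{\iota^*}/\sqrt2$, where $\iota^*$ is the maximizing index. Any random index $\iota$ with the same law has $Ec_\iota=Ec_{\iota^*}$, and so $E\Gamma_\iota\le E\Gamma_{\iota^*}$.

Now suppose that the cells of mass at most $1/(2Q_0)$ have total mass $\alpha\ge1/2$. Their normalized masses are at most $1/Q_0$, so they form a mixture of uniform laws on sets of $Q_0$ indices. With probability $\alpha$, draw such a set and let $\iota$ maximize $\Gamma_i$ on it. Otherwise draw $\iota$ from the remaining cells, independently of $\Gamma$. This shows that
$$\text{Gaussian perimeter}\ \ge\ \frac\alpha{\sqrt2}E\max_{i\le Q_0}\Gamma_i=(\alpha-o(1))\sqrt{\log Q_0}\qquad(Q_0\to\infty).\tag{A.9}$$

**Lemma A3.** *Fix $J$. Suppose that, with probability tending to one, the cell of $\Omega$ containing $u$ is labelled by an admissible model $S$ with $W(S,u)=0$. Then $\operatorname{Per}(\Omega)\ge(1-o(1))\sqrt{2\lambda m}$.*

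*Proof.* Introduce an auxiliary observation $\tilde v=u+sN$ with $s=m^{-1/4}$. Fix a small $\delta>0$. Put $\ell=(2\lambda-\delta)ms^2$ and
$$C_S=\{u:H_S(u)^2\ge e^\ell E(H_S^2\mid\tilde v)\}.$$
By Markov's inequality, each $C_S$ has posterior mass at most $e^{-\ell}$.

Condition on a point $u$ whose label $S$ is as in the statement. By (A.6) and (A.8), the variable $\log H_S(u)^2-\log E(H_S^2\mid\tilde v)$ has mean at least $2s^2\sum_iV(u_i)-O(ms^3)$. It is a sum of independent terms and has variance $O(ms^2)$. Since $ms^2\to\infty$ and $m^{-1}\sum_iV(u_i)\to\lambda$ in probability, $u$ belongs to the set $C_S$ of its own label with probability tending to one.

A cell with label $S$ and posterior mass above $2e^{-\ell}$ has at least half its mass outside $C_S$. Hence the total posterior mass of the cells of mass at most $2e^{-\ell}$ tends to one in probability.

The posterior is a product of densities $e^{-U}$ with $U''\ge s^{-2}-C$. Each is the image of $N(0,1)$ under an increasing map with derivative at most $(s^{-2}-C)^{-1/2}$ (Caffarelli 2000). Pull the partition back by these maps and apply (A.9) with $Q_0=\lfloor e^\ell/4\rfloor$. With probability tending to one, the posterior perimeter is at least $(1-o(1))\sqrt\ell/s$.

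Perimeter is linear in the density, so $\operatorname{Per}(\Omega)$ is the mean posterior perimeter. Let $\delta\downarrow0$. ∎

The next lemma converts a probability of error into a perimeter without losing a constant. For two labels, the rounding in Step 3 is that of Neeman (2014). The subadditivity in Step 1 follows Kindler and O'Donnell (2012). Step 2 handles arbitrarily many labels, by finding a scale at which three labels rarely meet.

**Lemma A4.** *Suppose that $\epsilon:=\tau_1\sqrt m\to0$. Let $F$ be a measurable labelling of $\mathbb R^m$ by a finite set, and let $\hat F$ be a randomized labelling with*
$$\mathrm{err}:=P\{\hat F(u+\tau_1N)\ne F(u)\}=O(\epsilon).$$
*For each $\delta>0$ there are partitions $\Omega$ whose label at $u$ equals $F(u)$ with probability tending to one, and which satisfy, for large $n$,*
$$\operatorname{Per}(\Omega)\le\sqrt{\pi/2}\;\mathrm{err}/\tau_1+\delta\sqrt m.$$

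*Proof. Step 1: comparing scales.* The Fisher information matrix of $w^{\otimes m}$ under translation is a fixed multiple of the identity. Suppose that we shift $u$ by a function of auxiliary variables independent of $u$, with mean squared length $O(\epsilon^2)$. The joint law of $u$ and these variables then changes by $O(\epsilon)$ in Hellinger distance. So a probability of order $\epsilon$ changes by only $O(\epsilon^{3/2})$.

Call a three-term arithmetic progression *bad* if the label of its midpoint differs from the labels of both endpoints. For fixed $t>0$, put
$$D(t)=P\{F(u+t\tau_1N)\ne F(u)\},\qquad B(t)=P\{(u-t\tau_1N,\ u,\ u+t\tau_1N)\text{ is bad}\}.$$
For $t\le2$, write $tN=N_1-N_2$ with correlated standard Gaussian vectors. Compare each $F(u+\tau_1N_i)$ with $\hat F(u)$ and shift. This gives $D(t)\le2\,\mathrm{err}+o(\epsilon)$.

Counting label changes along a progression, and shifting again, gives
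$$D(2t)+B(t)\le2D(t)+o(\epsilon).$$
By induction and telescoping, for fixed $t$ and fixed integers $k,K\ge1$,
$$D(2^k)\le2^k\mathrm{err}+o(\epsilon),\qquad\sum_{k=1}^K2^{-k}B(2^kt)\le C_t\epsilon+o(\epsilon),\tag{A.10}$$
where $C_t$ does not depend on $K$.

*Step 2: three labels rarely meet.* Suppose that points $A_1,A_2,A_3$ have distinct labels $1,2,3$. We claim that one of a fixed finite list of progressions, made of integer affine combinations of these points, is bad.

Suppose that none of the progressions used below is bad, and let $\{i,j,l\}=\{1,2,3\}$. The point $2A_i-A_l$ has label $i$. The point $A_l'=A_i+A_j-A_l$ is the midpoint of $2A_i-A_l$ and $2A_j-A_l$, so it has label $i$ or $j$. Since $A_i$ is the midpoint of $A_j'$ and $A_l'$, one of these two has label $i$.

The labels of $A_1',A_2',A_3'$ therefore form a derangement. By symmetry, take them to be $2,3,1$. Then $2A_2-A_2'$ has label $2$, and $2A_2'-A_1'$ has label $3$. Their midpoint is $A_1$, which has label $1$. This contradiction proves the claim.

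Take $A_i=u+2^k\tau_1N_i$ with independent $N_i$, and let $Q_k$ be the probability that the three labels are distinct. By shifting, each listed progression is bad with probability $B(2^kt)+o(\epsilon)$, where $t$ belongs to a fixed finite set. By (A.10), for large $n$ some $k\le K$ satisfies
$$Q_k\le C2^k\epsilon/K,\tag{A.11}$$
with $C$ independent of $K$.

*Step 3: rounding.* For this $k$, put $\theta=2^k\tau_1$ and $M_S(u)=P\{F(u+\theta N)=S\mid u\}$. These functions are smooth. Among sets of given Gaussian measure, a half-space has the largest first moment. Hence
$$\|\nabla M_S\|\le\mathcal I(M_S)/\theta,\qquad\mathcal I=\Phi'\circ\Phi^{-1},$$
where $\Phi$ is the standard normal distribution function.

Let $R(u)$ be one minus the sum of the two largest values $M_S(u)$. Then $R$ is $\theta^{-1}$-Lipschitz. Given $u$, three draws have distinct labels with probability at least $R^2$, so $ER^2\le Q_k$.

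Fix a small $\alpha>0$ and order the labels. Draw $\rho$ uniformly from $[\alpha,2\alpha]$. Draw $t\in[5\alpha,1-5\alpha]$ with density $\min(t,1-t)/\{c_\alpha\mathcal I(t)\}$. As $\alpha\downarrow0$, the normalizing constant satisfies
$$c_\alpha\to\int_{\mathbb R}\Phi(-|s|)\,ds=\sqrt{2/\pi}.$$

Give the region $\{R>\rho\}$ a new label. Elsewhere, let $S<S'$ be the two labels with the largest values. Assign $S$ if $M_S>t$, and $S'$ otherwise.

By the coarea formula, the expected weighted area of $\{R=\rho\}$ is at most
$$\frac{P(R\ge\alpha)}{\alpha\theta}\le\frac{Q_k}{\alpha^3\theta}.$$

Now consider the region $\{R<\rho\}$. Where the second largest value is below $3\alpha$, the largest exceeds $1-5\alpha$. Its label is then assigned however ties are broken, and no boundary occurs. Where the second largest value exceeds $2\alpha$, the pair $(S,S')$ is locally constant, and the boundary lies in $\{M_S=t\}$.

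We have $\min(M_S,1-M_S)\le1-\max_{S''}M_{S''}$. So, by the coarea formula and the gradient bound, this part of the boundary has expected area at most
$$\frac{E(1-\max_SM_S)}{c_\alpha\theta}\le\frac{D(2^k)}{c_\alpha\theta}.$$
By (A.10) and (A.11), some choice of $(\rho,t)$ gives
$$\operatorname{Per}(\Omega)\le\frac{\mathrm{err}+o(\epsilon)}{c_\alpha\tau_1}+\frac{C\sqrt m}{K\alpha^3}.$$
Choose $\alpha$ small and then $K$ large.

Finally, the assigned label is $F(u)$ whenever $M_{F(u)}(u)>1-\alpha$. This fails with probability at most $D(2^k)/\alpha\to0$. ∎

*Completion of the proof of Theorem 3.1.* Take a seeded selector with worst-case failure probability $\epsilon_0$. We may assume that $\epsilon_0=O(\epsilon)$, by passing to a subsequence. By Lemma A2 and averaging, we can fix $\omega$ and $J$ so that
$$P\{\|u\|_1\le r,\ \hat I\ne S(u)\}+P\{W(\hat I,u)\ge1\}\le\epsilon_0+p^{-\delta_0}.$$

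Averaging over radii gives a $\varrho\in[r',r]$ that separates $\|u\|_1$ from $\|v\|_1$ with probability at most
$$\frac{\tau_1m}{r-r'}=O(\tau)=o(\epsilon).$$
Let $F(u)=S(u)$ if $\|u\|_1\le\varrho$, and let $\hat F(v)=\hat I$ if $\|v\|_1\le\varrho$. Outside this ball, give both the same extra label.

Then $\mathrm{err}\le\epsilon_0+o(\epsilon)$. With probability tending to one, $F(u)$ is admissible and $W(F(u),u)=0$. Lemma A3 therefore applies to the partitions of Lemma A4. Letting $\delta\downarrow0$ and using (A.5), we obtain
$$\epsilon_0\ge(1-o(1))\sqrt{2/\pi}\;\tau_1\sqrt{2\lambda m}=(1-o(1))\sqrt{8\kappa_\eta r/(\pi L)}.$$
Let $\eta\downarrow0$. ∎

### A.7 Removing the seed in Theorem 3.2

It remains to prove that
$$\Pi_n\ge\frac{\Pi_n^*}{Cn^3\log^3(e/\Pi_n^*)}.\tag{A.12}$$
We sample seeds as in Newman (1991), but weight them unequally. Write $\alpha=\Pi_n^*>0$, and take a seeded selector with $E_\omega f_b(\hat I_\omega)\ge3\alpha/4$ on $\mathcal B$.

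The means of $\mathbf Y/\sigma$ lie in a ball of radius $p^2\sqrt L$ in $\mathbb R^n$, and there are at most $(p+1)^n$ significant sets. A volume argument gives a net in $\mathcal B$ of size at most $e^H$, where $H=Cn^2\log(e/\alpha)$. Each $b\in\mathcal B$ has a net point with the same significant set, whose data law is within $\alpha/8$ in total variation.

For a net point $b$, we have $\int_{\alpha/4}^1P_\omega\{f_b(\hat I_\omega)\ge t\}\,dt\ge\alpha/2$. Hence some $t_b\in[\alpha/4,1]$ satisfies
$$t_bP_\omega\{f_b(\hat I_\omega)\ge t_b\}\ge\alpha':=\frac\alpha{2\log(4/\alpha)}.$$
Draw independent seeds $\omega_1,\omega_2,\dots$. By a union bound, there is a realization in which every net point $b$ has an index $i\le\lceil(H+1)t_b/\alpha'\rceil$ with $f_b(\hat I_{\omega_i})\ge t_b$. Fix this realization.

Put $K=\lceil(H+1)/\alpha'\rceil$. Define an ordinary randomized selector that uses $\omega_i$ with probability proportional to $1/i$, for $i\le K$. At any parameter whose net point is $b$, it selects some admissible model with probability at least
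$$\frac{t_b-\alpha/8}{\lceil(H+1)t_b/\alpha'\rceil(1+\log K)}\ge\frac{\alpha'}{4(H+1)(1+\log K)}.$$
This proves (A.12). When $r/(L\log n)\to\infty$, it gives $\log\Pi_n\sim\log\Pi_n^*$, which completes the proof of Theorem 3.2. ∎
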